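# Improved Leading Constants in the Approximate Max-Flow Min-Cut Theorem, with a Sharp Version for Small-Set Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Leighton and Rao proved that the min-cut of a uniform multicommodity flow problem on an undirected $n$-vertex network exceeds the max-flow by at most an $O(\log n)$ factor. This order is optimal, so what remains in the worst case is the leading constant. We show that the ratio is at most $\frac1\pi\ln n+O(\sqrt{\ln n})$ for arbitrary capacities. Random regular graphs attain $0.22\ln n$, so the constant $1/\pi$ is within a factor of $1.45$ of the best possible. For arbitrary demands among $k$ terminals, we obtain the ratio $(\frac2\pi+o(1))\ln k$.

We also bound the uniform flow in terms of the expansion of small sets, assuming that the normalized min-cut is $\omega(1/\ln n)$. This bound has the optimal constant at each expansion value $1-2/\Delta$, $\Delta=3,4,\dots$

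## 1 Introduction

### 1.1 Multicommodity Flow Problems

A *network* is a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices and positive edge capacities $C(e)$. In the *uniform multicommodity flow problem* (UMFP), every unordered pair of vertices must exchange the same amount of flow. The largest amount that the capacities allow is the *max-flow* $f$. The *min-cut* is

$$\mathcal S=\min_{\emptyset\ne U\subsetneq V}\frac{C(U,\overline U)}{|U|\,|\overline U|},$$

where $C(U,\overline U)$ is the capacity of the edges leaving $U$. Clearly $f\le\mathcal S$. The main theorem of Leighton and Rao [13] is that $\mathcal S=O(f\log n)$, and expanders show that the logarithm is needed. Our first result determines the worst-case ratio to within a factor of $1.45$.

**Theorem 1.** *Every $n$-vertex UMFP satisfies*

$$\mathcal S\le\Big(\frac{\ln n}{\pi}+O(\sqrt{\ln n})\Big)f .$$

*For every large $n$, there is a 10-regular network with unit capacities for which $\mathcal S\ge0.22\,f\ln n$.*

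The constant can be found exactly at certain values of a finer parameter. Write $C_{\rm tot}=\sum_eC(e)$ and $\mu(U)=|U|/n$, and define

$$\phi=\min_{\emptyset\ne U\subsetneq V}\frac{C(U,\overline U)}{2C_{\rm tot}\,\mu(U)\mu(\overline U)},\qquad
\phi_\epsilon=\min_{0<\mu(U)\le\epsilon}\frac{C(U,\overline U)}{2C_{\rm tot}\,\mu(U)} .$$

Thus $\phi$ is the min-cut, normalized by the total capacity. In a regular graph with unit capacities, $\phi_\epsilon$ is the least conductance of a set of at most $\epsilon n$ vertices. Finally, let

$$\Lambda(a)=\ln\frac{1+a}{1-a}.$$

**Theorem 2.** *Fix $0<a<1$ and $0<\epsilon\le\frac12$. Along any sequence of UMFPs with $n\to\infty$, $\phi_\epsilon\ge a$ and $\phi\ln n\to\infty$,*

$$f\ge(\Lambda(a)-o(1))\,\frac{2C_{\rm tot}}{n^2\ln n}.$$

*Conversely, for every integer $\Delta\ge3$ and every $0<a<1-2/\Delta$, there are an $\epsilon>0$ and a sequence of $\Delta$-regular networks that satisfy these hypotheses and have*

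$$f\le\big(\Lambda(1-2/\Delta)+o(1)\big)\frac{2C_{\rm tot}}{n^2\ln n}.$$

Hence $\Lambda$ cannot be replaced by a continuous function that is larger at even one of the points $1-2/\Delta$. Large sets enter only through the condition $\phi\ln n\to\infty$. Some such condition is needed, because $f\le\mathcal S$.

Since $\Lambda(1-2/\Delta)=\ln(\Delta-1)$, the lower bound on $f$ meets the upper bound that comes from counting vertices in balls. In particular, a $\Delta$-regular expander whose small sets have edge expansion approaching $\Delta-2$ carries asymptotically as much uniform flow as any $\Delta$-regular graph can.

The method extends to arbitrary demands at the price of a factor of two. In that setting, $f$ is the largest multiple of the demands that can be routed simultaneously. The min-cut $\mathcal S$ is the least ratio of the capacity of a cut to the demand across it. A *terminal* is an endpoint of a demand.

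**Theorem 3.** *In any network with arbitrary demands among $k\ge2$ terminals,*

$$\mathcal S\le\Big(\frac2\pi\ln k+O\big((\ln k)^{3/4}\big)\Big)f .$$

*Moreover, every $k$-point metric embeds into $L_1$ with distortion at most the same factor.*

Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4, apart from the examples, which are in Section 5. Section 6 lists what remains open.

### 1.2 Proof Method

We work with the dual problem. Throughout, $X$ and $Z$ are independent uniform vertices, and $uv$ is an edge chosen with probability proportional to its capacity. Put $D=2C_{\rm tot}/(n^2f)$. Linear programming duality, as used in [13], gives

$$D=\max\{\mathbb E\,d(X,Z):\ d\text{ is a pseudometric on }V,\ \mathbb E\,d(u,v)\le1\}.\tag{1}$$

Note that $\mathcal S/f=\phi D$.

Region growing cuts out one ball of $d$ at a time. We instead give each vertex a unit vector whose coordinates decay exponentially with distance. If $\mathcal S/f$ is large, then almost all distances are close to $D$. In that case, the decay rate $\beta\approx(\ln n)/D$ suffices to make the vectors of a typical pair almost orthogonal. Along an edge, the vector turns by at most $\beta/2$ per unit of length.

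A random hyperplane therefore cuts at most a $\beta/2\pi$ fraction of the capacity in expectation, while separating about half of the pairs. This is the source of the constant $1/\pi$. Theorem 2 uses the same vectors with a different rounding. For Theorem 3, we let the decay rate depend on the local growth of balls.

### 1.3 Finding the Cut

The proof of Theorem 1 is constructive. After solving (1), a randomized algorithm finds, with high probability, a cut whose ratio is at most $(\frac1\pi\ln n+O(\sqrt{\ln n}))f$. It uses polynomially many real operations and Gaussian samples. This guarantee is relative to the max-flow. If one wants only to approximate $\mathcal S$, the $O(\sqrt{\log n})$ algorithm of Arora, Rao and Vazirani [2], which uses a stronger relaxation, is asymptotically better.

### 1.4 Previous Work

Linial, London and Rabinovich [14] and Aumann and Rabani [3] extended the Leighton–Rao theorem to an $O(\log k)$ bound for arbitrary demands, using Bourgain's embedding [7]. Günlük [10] replaced $k$ by the vertex cover number of the demand graph. Smaller uniform gaps are known for graphs excluding a minor [11, 8]. Bansal, Jambulapati and Saranurak [4] and Anand [1] recently gave bounds that depend on the size of the cut. None of these results determines the worst-case leading constant, and we know of no earlier constants as small as those in Theorems 1 and 3.

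Several of our ingredients are borrowed.

- Exponential weights underlie the partitions of Miller, Peng and Xu [16]. Besson, Courtois and Gallot [5] used their square roots to map a manifold into a Hilbert sphere.
- Hyperplane rounding is due to Goemans and Williamson [9]. Lyons [15] bisected regular graphs of large girth by taking the sign of a Gaussian field. Section 2 can be viewed as extending that idea to an arbitrary metric.
- The link between uniform flows and average distances under Lipschitz maps is developed by Rabinovich [17].
- Section 4 indexes scales by the number of points in a ball, as in [7] and in measured descent [12]. It also uses Bourgain's embedding as a correction term.
- The examples follow the first-moment argument of Bollobás [6], adapted to the denominator $|U||\overline U|$.

## 2 Proof of Theorem 1

Fix a pseudometric $d$ attaining (1). Every $L_1$ pseudometric on $V$ is a nonnegative combination of cut pseudometrics. Hence the definition of $\phi$ gives

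$$\mathbb E\|F(u)-F(v)\|_1\ge\phi\,\mathbb E\|F(X)-F(Z)\|_1\qquad\text{for every }F:V\to L_1.\tag{2}$$

Let $0<\delta<1/6$, and set

$$r=D-\frac1{\delta\phi}.$$

When $r>0$, put $\beta=\ln(n/\delta)/r$, and say that $x$ is *near* $z$ if $d(x,z)<r$.

**Lemma 1.** *Suppose that $r>0$. There are a set $A\subseteq V$ and probability distributions $p_x$ on $A$, one for each $x\in V$, with the following properties.*

1. *Each $z\in A$ is near at most $\delta n$ vertices.*
2. *The expected mass that $p_X$ puts on points not near $X$ is at most $2\delta$.*
3. *The unit vectors $\xi_x=(\sqrt{p_x(z)})_{z\in A}$ satisfy $\langle\xi_x,\xi_y\rangle\ge1/\cosh(\beta d(x,y)/2)$ for all $x,y\in V$.*

*Proof.* Let $g:V\to\mathbb R$ be 1-Lipschitz. By (2), $\mathbb E|g-\mathbb Eg|\le\mathbb E|g(X)-g(Z)|\le1/\phi$. The positive and negative parts of $g-\mathbb Eg$ have the same mean. So for $t=1/(2\delta\phi)$, Markov's inequality gives

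$$\Pr[g(X)<\mathbb Eg-t]\le\delta.\tag{3}$$

The function $c(z)=\mathbb E\,d(X,z)$ is 1-Lipschitz and has mean $D$. Let $A=\{z:c(z)\ge D-t\}$. By (3), $\mu(A)\ge1-\delta$. For $z\in A$ we have $r=D-2t\le c(z)-t$. Applying (3) to $d(\cdot,z)$ proves the first property.

Define

$$p_x(z)=\frac{e^{-\beta d(x,z)}}{\sum_{z'\in A}e^{-\beta d(x,z')}}\qquad(z\in A).$$

If $x\in A$, the denominator is at least 1, so the points not near $x$ have total mass at most $ne^{-\beta r}=\delta$. Since $\Pr[X\notin A]\le\delta$, the second property follows.

For the third, put $s=\beta d(x,y)/2$ and $w(z)=e^{\beta(d(x,z)-d(y,z))/2}$. The vector $\xi_y$ is proportional to $(\xi_x(z)w(z))_z$. Taking expectations under $p_x$, we get

$$\langle\xi_x,\xi_y\rangle=\frac{\mathbb Ew}{\sqrt{\mathbb Ew^2}}.$$

By the triangle inequality, $e^{-s}\le w\le e^s$. Hence $(e^s-w)(w-e^{-s})\ge0$, that is, $w^2+1\le2w\cosh s$. It follows that

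$$2\sqrt{\mathbb Ew^2}\le\mathbb Ew^2+1\le2\cosh s\cdot\mathbb Ew,$$

as required. ∎

We next bound the angles between these vectors. The function $\arccos(1/\cosh s)$ vanishes at 0 and has derivative $1/\cosh s\le1$ for $s>0$. Thus $\angle(\xi_x,\xi_y)\le\beta d(x,y)/2$, and

$$\mathbb E\,\angle(\xi_u,\xi_v)\le\beta/2.\tag{4}$$

For a random pair, write $\xi_x=\xi'_x+\xi''_x$, where $\xi'_x$ keeps the coordinates near $x$. By the first property and Cauchy–Schwarz,

$$\|\mathbb E\xi'_X\|^2=\sum_{z\in A}\big(\mathbb E\,\xi'_X(z)\big)^2\le\sum_{z\in A}\delta\,\mathbb E\,p_X(z)=\delta .$$

By the second property, $\|\mathbb E\xi''_X\|^2\le\mathbb E\|\xi''_X\|^2\le2\delta$. Therefore

$$\mathbb E\langle\xi_X,\xi_Z\rangle=\|\mathbb E\xi_X\|^2\le(1+\sqrt2)^2\delta\le6\delta .$$

All the inner products lie in $[0,1]$, where $\arccos s\ge\frac\pi2(1-s)$ by concavity. So

$$\mathbb E\,\angle(\xi_X,\xi_Z)\ge\frac\pi2(1-6\delta).\tag{5}$$

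If $\gamma$ is a standard Gaussian vector, then any nonzero vectors $a,b$ satisfy [9]

$$\mathbb E_\gamma\big|\operatorname{sgn}\langle\gamma,a\rangle-\operatorname{sgn}\langle\gamma,b\rangle\big|=\frac2\pi\angle(a,b).\tag{6}$$

Apply (2) to the map $x\mapsto\operatorname{sgn}\langle\gamma,\xi_x\rangle$. Together, (4), (5) and (6) give $\beta\ge\pi(1-6\delta)\phi$. Consequently

$$\frac{\mathcal S}f=\phi D=\phi r+\frac1\delta\le\frac{\ln(n/\delta)}{\pi(1-6\delta)}+\frac1\delta .\tag{7}$$

If $r\le0$, then (7) holds trivially. Taking $\delta=\min\{\frac1{12},(\ln n)^{-1/2}\}$ proves the upper bound in Theorem 1.

It remains to justify the algorithm of Section 1.3, for which we may assume that $n$ is large. Lemma 1 uses (2) only for the $n+1$ functions $c$ and $d(\cdot,z)$. It therefore remains true with $\phi$ replaced by $\phi'$, the least value of the ratio defining $\phi$ over the threshold cuts of these functions. If $\phi'D\le(\ln n)/\pi$, output the cut attaining $\phi'$.

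Otherwise $r\ge(1-O(\delta))D$. Then $b=\beta/(\pi(1-6\delta))$ satisfies $bD\le\frac1\pi\ln n+O(\sqrt{\ln n})$. Sample $U=\{x:\langle\gamma,\xi_x\rangle>0\}$, and put $P=C(U,\overline U)/C_{\rm tot}$ and $Q=2\mu(U)\mu(\overline U)$. By (4)–(6), $\mathbb EQ\ge(1-6\delta)/2$ and $\mathbb EP\le b\,\mathbb EQ$.

The variable $(1+\delta)bQ-P$ is at most $b$ and has mean at least $\delta b/4$. It is thus positive with probability at least $\delta/4$. In that event $U$ is a nontrivial cut of ratio at most $(1+\delta)bDf$. Repeating the sampling completes the algorithm.

## 3 Proof of Theorem 2

We keep the notation of Section 2 and assume that $3\delta<\epsilon$. We will show that

$$D\le\frac{\ln(n/\delta)}{\Lambda\big((1-3\delta/\epsilon)a\big)}+\frac1{\delta\phi}.\tag{8}$$

Again we may suppose that $r>0$.

The plan is to truncate the distributions of Lemma 1 so that their level sets are small. For $z\in A$, let

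$$h_z=\frac{\mathbb E\,p_X(z)}\epsilon,\qquad q_x(z)=(p_x(z)-h_z)_+ .$$

By Markov's inequality, each set $\{x:q_x(z)>t\}$ with $t\ge0$ has at most $\epsilon n$ vertices. The random edge $uv$ leaves such a set $U$ with probability at least $2a\mu(U)$. Integrating over $t$ and summing over $z$ gives

$$\mathbb E\|q_u-q_v\|_1\ge2a\,\mathbb E\|q_X\|_1.\tag{9}$$

Little mass is lost in the truncation. The loss at $(x,z)$ is $\min\{p_x(z),h_z\}$, which we bound by $h_z$ if $x$ is near $z$ and by $p_x(z)$ otherwise. Since $\sum_zh_z=1/\epsilon$, the first two properties in Lemma 1 give

$$\mathbb E\|q_X\|_1\ge1-\frac\delta\epsilon-2\delta\ge1-\frac{3\delta}\epsilon.\tag{10}$$

On the other hand, truncation does not increase distances. By Cauchy–Schwarz and the third property,

$$\|q_u-q_v\|_1\le\|p_u-p_v\|_1\le\|\xi_u-\xi_v\|\,\|\xi_u+\xi_v\|=2\sqrt{1-\langle\xi_u,\xi_v\rangle^2}\le2\tanh\frac{\beta d(u,v)}2 .$$

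The function $\tanh$ is increasing and concave on $[0,\infty)$, and $\mathbb E\,d(u,v)\le1$. So the left side of (9) is at most $2\tanh(\beta/2)$. This step shows that unequal edge lengths in the dual cannot weaken the bound.

Combining this with (9) and (10), we obtain $\tanh(\beta/2)\ge(1-3\delta/\epsilon)a$. Equivalently, $\beta\ge\Lambda((1-3\delta/\epsilon)a)$. Since $D=\ln(n/\delta)/\beta+1/(\delta\phi)$, this proves (8).

Now take $\delta=(\phi\ln n)^{-1/2}$, which tends to 0. Averaging over single-vertex cuts shows that $\phi\le2$, so $\ln(1/\delta)=O(\ln\ln n)$. Also $1/(\delta\phi)=\delta\ln n=o(\ln n)$. Hence $D\le(1+o(1))\ln n/\Lambda(a)$, which is the first assertion of Theorem 2.

## 4 Proof of Theorem 3

Let $T$ be the set of terminals and let $d$ be a pseudometric on $V$. We construct a map $F:V\to L_1$ that is $K$-Lipschitz, where

$$K=\frac{\ln k}\pi+O\big((\ln k)^{3/4}\big),$$

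and that satisfies $\|F(x)-F(y)\|_1\ge d(x,y)/2$ for all $x,y\in T$. Taking $V=T$ gives the embedding statement.

The flow statement follows as in [3, 14]. For an optimal dual solution $d$, the max-flow $f$ is the ratio of the capacity-weighted sum of distances to the demand-weighted sum. The same ratio computed with the distances $\|F(x)-F(y)\|_1$ is at most $2Kf$. It is at least $\mathcal S$, because these distances are a nonnegative combination of cuts.

Identify each vertex $x$ with the vector $(x_z)_{z\in T}$, where $x_z=d(x,z)$. This identification is 1-Lipschitz into $\mathbb R^T$ with the sup norm, and we define $F$ on all of $\mathbb R^T$. For an integer $t\ge0$, let $\rho_t(x)$ be the $2^t$-th smallest coordinate of $x$, with $\rho_t=\infty$ if $2^t>k$. Each finite $\rho_t$ is 1-Lipschitz. Fix

$$m=\max\{4,\lceil\sqrt{\ln k}\,\rceil\},\qquad\eta=m^{-1/2},\qquad\theta=2^{-m/2}/m .$$

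For each $j\ge0$ with $2^{(j+1)m}\le k$, the *block* $j$ has inner radius $r_j=\rho_{jm}$ and width $w_j=\rho_{(j+1)m}-\rho_{jm}$. There are at most $(\log_2k)/m$ blocks. The map $F$ will have one component for each block and one correction term.

For $s>0$, define a nonzero vector $a_{j,s}(x)\in\mathbb R^T$ by

$$a_{j,s}(x)_z=\Big(\theta^{\,(x_z-r_j(x))_+/s}-\theta\Big)_+ .$$

At least $2^{jm}$ of its coordinates equal $1-\theta$. If $s\le w_j(x)$, it is supported on $\{z:x_z<\rho_{(j+1)m}(x)\}$, a set of fewer than $2^{(j+1)m}$ terminals.

**Lemma 2.** *Suppose that $s\le w_j$ on the whole segment from $x$ to $y$. Then*

$$\angle\big(a_{j,s}(x),a_{j,s}(y)\big)\le\frac Ms\|x-y\|_\infty,\qquad\text{where }M=\Big(1+\frac4m\Big)\ln\frac1\theta=\frac{m\ln2}2+O(\ln m).$$

*Proof.* Traverse the segment at unit speed in the sup norm. Write $a$ for $a_{j,s}$, and put $\kappa=\ln(1/\theta)/s$ and $b_z=\max\{x_z,r_j\}$. Almost everywhere, $|\dot b_z|\le1$ and $|\dot r_j|\le1$.

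On the support of $a$ we have $a_z+\theta=e^{-\kappa(b_z-r_j)}$, and so

$$\dot a_z-\kappa\dot r_ja_z=-\kappa\dot b_z(a_z+\theta)+\kappa\dot r_j\theta .$$

The right side is at most $\kappa(a_z+2\theta)$ in absolute value. Off the support, the left side vanishes almost everywhere.

Subtracting a multiple of $a$ from $\dot a$ does not change its component orthogonal to $a$. The angular speed of $a$ is therefore at most

$$\frac{\|\dot a-\kappa\dot r_ja\|}{\|a\|}\le\kappa\Big(1+\frac{2\theta\,2^{(j+1)m/2}}{(1-\theta)2^{jm/2}}\Big)\le\kappa\Big(1+\frac4m\Big).$$

Integrating along the segment proves the lemma. ∎

Let $I_j(x)$ be the interval $((1-\eta)w_j(x),\,w_j(x)]$. The component for block $j$ is the function

$$\Phi_j(x)(s,\gamma)=\frac1\eta\,\mathbf 1[s\in I_j(x)]\,\operatorname{sgn}\langle\gamma,a_{j,s}(x)\rangle .$$

We regard it as an element of $L_1$, with Lebesgue measure on $s$ and standard Gaussian measure on $\gamma$.

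To bound its Lipschitz constant, let $\ell=\|x-y\|_\infty$, and let $I$ be the intersection of the intervals $I_j$ over the segment from $x$ to $y$. The width $w_j$ varies by at most $2\ell$ on this segment. So each of $I_j(x)\setminus I$ and $I_j(y)\setminus I$ has measure at most $2\ell$. Also

$$\int_I\frac{ds}s\le\ln\frac1{1-\eta}\le\frac\eta{1-\eta}.$$

By (6) and Lemma 2,

$$\|\Phi_j(x)-\Phi_j(y)\|_1\le\Big(\frac{2M}{\pi(1-\eta)}+\frac4\eta\Big)\ell=\Big(\frac{m\ln2}\pi+O(\sqrt m)\Big)\ell .$$

Thus the direct sum $\Phi$ of the $\Phi_j$ has Lipschitz constant at most $\frac1\pi\ln k+O((\ln k)/\sqrt m)$.

The correction term is Bourgain's map. For each $t\ge0$ with $2^t\le k$, let $A_t$ contain each terminal independently with probability $2^{-t-1}$. Define

$$\Psi(x)=\Big(\min_{z\in A_t}x_z\Big)_t,$$

where a minimum over the empty set is 0. We regard $\Psi(x)$ as an element of the Hilbert space in which the squared norm is the sum over $t$ of the second moments. Then $\Psi$ is $\sqrt{1+\log_2k}$-Lipschitz. Hilbert space embeds isometrically into $L_1$, so we may set

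$$F=\Phi\oplus\sqrt{12m}\,\Psi .$$

By our choice of $m$, the Lipschitz constant of $F$ is at most $\frac1\pi\ln k+O((\ln k)^{3/4})$.

It remains to show that $F$ separates two terminals $x$ and $y$. Put $h=d(x,y)/2$ and $R_t=\max\{\rho_t(x),\rho_t(y)\}$, so that $R_0=0$. Let $J$ be the largest integer with $R_{Jm}\le h$.

Consider a block $j<J$. For $s\in I_j(x)\cap I_j(y)$, the vectors $a_{j,s}(x)$ and $a_{j,s}(y)$ are supported in the open balls of radius $h$ about $x$ and $y$. These balls are disjoint, so the two signs are independent and their mean absolute difference is 1. Hence

$$\|\Phi_j(x)-\Phi_j(y)\|_1=\frac{|I_j(x)\cup I_j(y)|}\eta\ge\max\{w_j(x),w_j(y)\}.$$

Summing over $j<J$ gives

$$\|\Phi(x)-\Phi(y)\|_1\ge R_{Jm}.\tag{11}$$

The map $\Psi$ supplies the remainder. Let $R'_t=\min\{R_t,h\}$, and suppose that $R'_{t+1}>R'_t$. Then $R'_t=R_t<h$, and in particular $2^t\le k$.

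For one of the two terminals, say $x$, the open ball of radius $R'_{t+1}$ contains fewer than $2^{t+1}$ terminals. The closed ball of radius $R_t$ about $y$ contains at least $2^t$ terminals and is disjoint from the first ball. With probability at least $\frac14(1-e^{-1/2})\ge\frac1{12}$, the set $A_t$ misses the first ball and meets the second. In that event the $t$-th coordinates of $\Psi(x)$ and $\Psi(y)$ differ by at least $R'_{t+1}-R'_t$.

Since $R'_{(J+1)m}=h$, Cauchy–Schwarz yields

$$\|\Psi(x)-\Psi(y)\|^2\ge\frac1{12}\sum_{t=Jm}^{(J+1)m-1}(R'_{t+1}-R'_t)^2\ge\frac{(h-R_{Jm})^2}{12m}.$$

Together with (11), this gives $\|F(x)-F(y)\|_1\ge h$ and completes the proof of Theorem 3.

## 5 The Examples

Fix $\Delta\ge3$. Let $G$ be a random $\Delta$-regular graph with unit capacities, generated by pairing $\Delta n$ half-edges uniformly at random. The result is a simple graph with probability bounded away from zero, so properties that hold with probability $1-o(1)$ also hold for some simple graph.

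A ball of radius $t$ contains at most $3(\Delta-1)^t$ vertices. Using the graph metric in (1), we find that every connected $\Delta$-regular graph has

$$D\ge(1-o(1))\frac{\ln n}{\ln(\Delta-1)}.\tag{12}$$

We now bound the cuts, starting with small sets. Fix $0<\kappa<\frac12$. For $s/n$ sufficiently small, the expected number of $s$-vertex sets that span at least $(1+\kappa)s$ edges is at most

$$\binom ns2^{\Delta s}\Big(\frac{2s}n\Big)^{(1+\kappa)s}\le\big(c_\Delta(s/n)^\kappa\big)^s,$$

where $c_\Delta$ depends only on $\Delta$. For a small enough $\epsilon>0$, the sum over $1\le s\le\epsilon n$ is $o(1)$. So with probability $1-o(1)$,

$$\phi_\epsilon\ge1-\frac{2(1+\kappa)}\Delta .\tag{13}$$

Next consider a set $U$ with $\epsilon\le\mu=\mu(U)\le\frac12$, and put $v=\mu(1-\mu)$. Write its cut size as $\Delta nv(1-\rho)$, so that $1-\rho$ is the ratio in the definition of $\phi$. Let $H$ be the binary entropy in nats. Let $\mathcal I_\mu(\rho)$ be the mutual information of two bits with joint probabilities

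$$\mu^2+\rho v,\qquad(1-\mu)^2+\rho v,\qquad(1-\rho)v,\qquad(1-\rho)v .$$

If $U$ and $\overline U$ have $n_1$ and $n_2$ half-edges, the probability that exactly $c$ edges cross is

$$\binom{n_1}c\binom{n_2}c\,c!\,\frac{(n_1-c-1)!!\,(n_2-c-1)!!}{(\Delta n-1)!!}.$$

By Stirling's formula, the expected number of sets with parameters $(\mu,\rho)$ is therefore at most

$$\exp\Big(n\Big[H(\mu)-\frac\Delta2\mathcal I_\mu(\rho)\Big]+O(\ln n)\Big).\tag{14}$$

The next lemma shows that it suffices to check $\mu=\frac12$.

**Lemma 3.** *For $0<\mu\le\frac12$ and $0<\rho<1$, we have $\mathcal I_\mu(\rho)/H(\mu)\ge\mathcal I_{1/2}(\rho)/\ln2$.*

*Proof.* We have $\mathcal I_\mu(0)=\mathcal I'_\mu(0)=0$ and $\mathcal I_\mu(1)=H(\mu)$. The second derivative is $v^2$ times the sum of the reciprocals of the four probabilities, which simplifies to

$$\mathcal I''_\mu(s)=\frac{v(1+s)}{(1-s)\big(s+v(1-s)^2\big)} .$$

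By Taylor's formula, $\mathcal I_\mu(\rho)/H(\mu)$ is the mean of the nonincreasing function $(\rho-s)_+/(1-s)$ under the density on $(0,1)$ proportional to $(1-s)\mathcal I''_\mu(s)$.

The ratio of this density to the one for $\mu=\frac12$ is proportional to $(y+\frac14)/(y+v)$, where $y=s/(1-s)^2$. Since $v\le\frac14$, this ratio is also nonincreasing in $s$. Two nonincreasing functions of a random variable have nonnegative covariance, and the lemma follows. ∎

Suppose that $\rho_0\in(0,1)$ satisfies

$$\frac\Delta2\mathcal I_{1/2}(\rho_0)=\frac\Delta4\big[(1+\rho_0)\ln(1+\rho_0)+(1-\rho_0)\ln(1-\rho_0)\big]>\ln2 .\tag{15}$$

The function $\mathcal I_\mu$ is increasing on $[0,1]$. By Lemma 3, (14) is then exponentially small, uniformly over $\epsilon\le\mu\le\frac12$ and $\rho\ge\rho_0$. There are only polynomially many possible pairs $(\mu,\rho)$. Combining this with (13), we obtain, with probability $1-o(1)$,

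$$\phi\ge\min\Big\{1-\rho_0,\ 1-\frac{2(1+\kappa)}\Delta\Big\}.$$

For every $\Delta\ge3$, condition (15) holds for some $\rho_0<1$. Thus $\phi$ is bounded away from zero, and in particular $G$ is connected. Given $a<1-2/\Delta$, choose $\kappa$ small enough that (13) gives $\phi_\epsilon\ge a$. Then (12) proves the converse in Theorem 2.

Finally, take $\Delta=10$ and $\rho_0=0.515$. The left side of (15) exceeds $0.695>\ln2$, so $\phi\ge0.485$. By (12),

$$\frac{\mathcal S}f=\phi D\ge\Big(\frac{0.485}{\ln9}-o(1)\Big)\ln n>0.22\ln n$$

for large $n$. This completes the proof of Theorem 1.

## 6 Remarks

We have not determined the exact worst-case constant in Theorem 1. The following questions remain open.

1. Does the largest value of $\mathcal S/(f\ln n)$ over $n$-vertex UMFPs converge, and is its limit $1/\pi$?
2. Is the extra factor of two in Theorem 3 necessary? It arises because balls about a worst-case pair are guaranteed to be disjoint only up to half the distance between them.
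3. Is $\Lambda(a)$ optimal at values other than $1-2/\Delta$? Theorem 2 shows that the best $c$ for which $\Lambda(a)$ can be replaced by $ca$ for all $a$ lies between $2$ and $3\ln2<2.08$.
4. What are the corresponding constants for directed networks and for vertex capacities?
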